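# Simulated Annealing with Arbitrarily Correlated Errors in the Energy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the annealing algorithm on a finite set, with an irreducible candidate matrix and temperatures $T_k\downarrow0$. Gelfand and Mitter (Ref. 1) showed that independent centered Gaussian errors of standard deviation $o(T_k)$ do not affect whether it converges in probability to the minimum energy states. Here the independence assumption is removed. If the errors do not react to the algorithm, then bounds on their individual exponential moments suffice, whatever their joint law. For centered Gaussian errors, this allows standard deviation $O(T_k)$ and arbitrary covariances. Conditions are also given for independent errors and for errors which may react to the past; in the latter case, the Gaussian threshold is $O(T_k^{3/2})$. For symmetric error laws prescribed as functions of the temperature, each of the three conditions is necessary if the conclusion is to hold for all problems, all schedules, and all error processes of the corresponding class.

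**Key Words.** Simulated annealing, correlated noise, Markov chains with rare transitions, random environments.

## 1. Introduction

Simulated annealing (Refs. 2 and 3) is a random search method which sometimes accepts a worse solution in order to leave a local minimum. In many applications, the costs which it compares come from an instrument or a simulation and are therefore in error. Successive errors are often dependent: instruments drift, simulations are continued rather than restarted, and samples are reused. We ask which errors leave the convergence of the method unaffected when nothing is known about this dependence.

Let $U(\cdot)$ be a real energy function on a finite set $\Sigma$, and let $S\ne\Sigma$ be its set of minimizers. Let $Q=[q_{ij}]$ be an irreducible stochastic matrix, used to draw candidate states. A temperature schedule is a positive nonincreasing sequence with limit zero, written $T_k\downarrow0$. The annealing chain $\{X_k\}$ is the Markov chain with

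$$P\{X_{k+1}=j\mid X_k=i\}=q_{ij}\exp\{-[U(j)-U(i)]^+/T_k\},\qquad j\ne i. \tag{1}$$

We say that it converges if $P\{X_k\in S\}\to1$. Under a reversibility condition which holds for symmetric $Q$, Hajek (Ref. 4) proved that it converges iff

$$\sum_{k=1}^\infty\exp(-d^*/T_k)=\infty. \tag{2}$$

Here $d^*$ is the maximum, over $i\notin S$, of the least height above $U(i)$ which must be climbed to reach a state of lower energy. Tsitsiklis (Ref. 5) obtained a criterion of the same form without reversibility, for chains whose transition probabilities are specified only up to bounded factors.

Gelfand and Mitter (Ref. 1, Corollaries 3.1 and 3.2) added an error $W_k$ to the energy difference in (1). They proved that the resulting chain converges iff $\{X_k\}$ does, provided that the $W_k$ are independent centered Gaussian variables of standard deviation $o(T_k)$, or numbers of size $o(T_k)$. Gutjahr and Pflug (Ref. 6) treated certain non-Gaussian errors of standard deviation $O(k^{-\gamma})$, $\gamma>1$. Bouttier and Gavra (Ref. 7) obtained rates of convergence when bounded observations are averaged in batches of polynomially growing size. In these works, the random errors are drawn afresh at each step. Shah (Ref. 8) allows the particular dependence produced by running averages, in an algorithm with added exploration. We know of no earlier result which preserves the exact criterion (2) under general dependence when $W_k/T_k$ is unbounded.

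In this paper, we prove the equivalence of Ref. 1 for three classes of errors, under conditions on the marginal laws only. The principal class consists of errors which have an arbitrary joint law but do not react to the algorithm. Two obvious reductions to Ref. 5 fail for this class. Averaging over the errors destroys the Markov property. Conditioning on them gives a Markov chain, but its transition probabilities differ from (1) by unbounded factors. We therefore extend the theorem of Tsitsiklis to random factors with bounded moments. For symmetric error laws, we then show that none of the three conditions can be weakened if all problems and schedules are to be covered.

Section 2 defines the classes of errors. Section 3 states the result on Markov chains and applies it to the annealing algorithm. Section 4 proves that result, Section 5 establishes necessity, and Section 6 contains some closing comments.

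## 2. Models for the Measurement Errors

At time $k$, the difference $U(j)-U(i)$ is measured as $U(j)-U(i)+W_k(i,j)$, where $W_k$ is a real random array. We write $|W_k|=\max_{i,j}|W_k(i,j)|$. The errors are called scalar if all entries of $W_k$ coincide, as in Ref. 1. For an array $w$, let $\Pi_k(w)$ be the stochastic matrix with

$$\Pi_k(w)(i,j)=q_{ij}\exp\{-[U(j)-U(i)+w(i,j)]^+/T_k\},\qquad j\ne i. \tag{3}$$

The noisy algorithm produces a process $\{Y_k\}$, with arbitrary initial law, such that

$$P\{Y_{k+1}=j\mid Y_1,\dots,Y_k,W_1,\dots,W_k\}=\Pi_k(W_k)(Y_k,j). \tag{4}$$

We distinguish three classes, each contained in the next.

The errors are *independent* if, for each $k$, $W_k$ is independent of $(Y_1,\dots,Y_k,W_1,\dots,W_{k-1})$. Both models of Ref. 1 are of this kind.

The errors are *exogenous* if (4) remains true when the whole sequence $\{W_l\}_{l\ge1}$ is included in the conditioning. This is so whenever that sequence and $Y_1$ are jointly independent of the random numbers used to draw and accept candidates. No stationarity or mixing is assumed.

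The errors are *nonanticipating* if only (4) is required. They may then depend in any way on the present and past states.

The corresponding conditions are the following, where $a\wedge b=\min(a,b)$.

**(A)** For every $M>0$, $\ \limsup_k E\exp\{(|W_k|\wedge M)/T_k\}<\infty$.

**(B)** For every $p>0$, $\ \limsup_k E\exp\{p(|W_k|\wedge1)/T_k\}<\infty$.

**(C)** For every $M>0$, there is a $K>0$ with $\ \limsup_k e^{M/T_k}P\{|W_k|>KT_k\}<\infty$.

Every term in these sequences is finite, so the upper limits may be replaced by suprema.

## 3. Convergence of the Noisy Algorithms

We begin with a theorem on Markov chains with rare transitions. Put $N=|\Sigma|$. Let $\alpha(i,j)\in[0,\infty]$, $i\ne j$, be such that the pairs with $\alpha(i,j)<\infty$ form a strongly connected directed graph. For $\epsilon\in(0,1)$, the *reference chain* has transition probabilities

$$r(i,j)=\epsilon^{\alpha(i,j)}/N,\qquad j\ne i,$$

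where $\epsilon^\infty=0$. Let $\pi$ be its invariant law. We write $f\asymp g$ if $f/g$ lies between positive constants independent of $\epsilon$.

As recalled in Section 4, there are numbers $V(x)$ and $\kappa(x,y)$ such that $\pi(x)\asymp\epsilon^{V(x)}$, and such that the probability of reaching $y\ne x$ from $x$ before returning to $x$ is $\asymp\epsilon^{\kappa(x,y)}$. Define the depth of a state $z$ by

$$d(z)=\min\{\kappa(z,y):V(y)<V(z)\},\qquad\min\emptyset=\infty. \tag{5}$$

**Theorem 3.1.** There is an $M<\infty$, depending only on $\alpha$, with the following property. Let $\epsilon_k\in(0,1)$ be numbers with $\epsilon_k\downarrow0$. On one probability space, let $P_k$ be random stochastic matrices, $\mu_k$ random probability vectors, and $R_k\ge1$ random variables. Suppose that

$$R_k^{-1}\epsilon_k^{\alpha(i,j)}\le P_k(i,j)\le R_k\epsilon_k^{\alpha(i,j)},\qquad j\ne i, \tag{6}$$

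$$\sup_kE R_k^p<\infty,\qquad\text{for every }p<\infty, \tag{7}$$

$$E\sum_j|\mu_{k+1}(j)-(\mu_kP_k)(j)|=O(\epsilon_k^M). \tag{8}$$

Then, for every $z\in\Sigma$,

$$\lim_{k\to\infty}E\mu_k(z)=0\quad\text{iff}\quad\sum_{k=1}^\infty\epsilon_k^{d(z)}=\infty.$$

**Remark 3.1.** For deterministic matrices, bounded $R_k$, and $\mu_{k+1}=\mu_kP_k$, this is essentially the theorem of Ref. 5. The new feature is that the $R_k$ may be unbounded and arbitrarily dependent.

The proof is given in Section 4. For the annealing algorithm, we take $\epsilon_k=\exp(-1/T_k)$, and

$$\alpha(i,j)=\begin{cases}[U(j)-U(i)]^+,&\text{if }q_{ij}>0,\\ \infty,&\text{if }q_{ij}=0.\end{cases}$$

**Theorem 3.2.** Let $Q$ be irreducible and $T_k\downarrow0$. Suppose that the errors are independent and satisfy (A), or are exogenous and satisfy (B), or are nonanticipating and satisfy (C). Then, for every $z\in\Sigma$,

$$\lim_{k\to\infty}P\{Y_k=z\}=0\quad\text{iff}\quad\sum_{k=1}^\infty\exp\{-d(z)/T_k\}=\infty.$$

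In particular, $\{Y_k\}$ converges iff $\{X_k\}$ converges, and this happens iff (2) holds with $d^*=\max_{z\notin S}d(z)$.

**Proof.** Let $q_*$ be the least positive entry of $Q$. By (3),

$$q_*e^{-|w|/T_k}\epsilon_k^{\alpha(i,j)}\le\Pi_k(w)(i,j)\le e^{|w|/T_k}\epsilon_k^{\alpha(i,j)},\qquad j\ne i. \tag{9}$$

Take $M$ from Theorem 3.1. Let $\tilde W_k$ be obtained by clipping the entries of $W_k$ to an interval $[-c_k,c_k]$, chosen as follows.

In the independent case, take $c_k=M$. Let $\mu_k$ be the law of $Y_k$, and put $P_k=E\Pi_k(\tilde W_k)$. By (9) and Jensen's inequality, (6) holds with $R_k=q_*^{-1}E\exp(|\tilde W_k|/T_k)$.

In the exogenous case, take $c_k=1$. Let $\mu_k$ be the conditional law of $Y_k$ given all the errors, and put $P_k=\Pi_k(\tilde W_k)$. Then (6) holds with $R_k=q_*^{-1}\exp(|\tilde W_k|/T_k)$.

In the nonanticipating case, take $c_k=KT_k$, with $K$ from (C). Let $\mu_k$ be the law of $Y_k$. Let the $i$th row of $P_k$ be that of $E\{\Pi_k(\tilde W_k)\mid Y_k=i\}$, or that of $\Pi_k(0)$ if $\mu_k(i)=0$. Then (6) holds with $R_k=e^K/q_*$.

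In each case, (7) holds, and the left side of (8) is at most $2P\{|W_k|>c_k\}$. This is $O(\epsilon_k^M)$, by Markov's inequality in the first two cases and by (C) in the third. Thus Theorem 3.1 applies. The choice $W_k=0$ gives the same criterion for $\{X_k\}$. □

**Corollary 3.1.** Let $Q$ be irreducible and $T_k\downarrow0$. Let each $W_k(i,j)$ be Gaussian, possibly degenerate, with mean $O(T_k)$ and standard deviation at most $\sigma_k$. Suppose that either

(i) the errors are exogenous and $\sigma_k=O(T_k)$; or

(ii) the errors are nonanticipating and $\sigma_k=O(T_k^{3/2})$.

Then $\{Y_k\}$ converges iff $\{X_k\}$ converges.

**Proof.** In case (i), the variables $W_k(i,j)/T_k$ have bounded means and variances, which gives (B). In case (ii), choose $c$ so that the means are at most $cT_k$ in modulus and $\sigma_k^2\le cT_k^3$. For $K>c$,

$$P\{|W_k|>KT_k\}\le2N^2\exp\{-(K-c)^2/(2cT_k)\},$$

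which gives (C). □

**Remark 3.2.** Case (i) contains Corollaries 3.1 and 3.2 of Ref. 1. For independent Gaussian errors, the passage from $o(T_k)$ to $O(T_k)$ can already be deduced from Ref. 5. It is the exogenous case which requires unbounded factors in Theorem 3.1.

## 4. Analysis of Chains with Random Rare Transitions

We first estimate hitting probabilities and hitting times for fixed $\epsilon$. We then select representative states for a given time scale, and finally count the passages between them while $\epsilon_k$ decreases.

Several of the tools are known. For elimination of states and the use of escape probabilities, see Refs. 9 and 10. The functions $V$ and $H$ below correspond to the virtual energy and communication altitude of Ref. 11. Division into periods of nearly constant temperature is used in Ref. 5, and the balancing of passages across a cut is the method of Connors and Kumar (Ref. 12).

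For a chain started at time $l$ and a nonempty set $A$, let $\tau_A$ be the first time strictly after $l$ at which the chain is in $A$. For the reference chain started at $x$, let $h^A(x)$ be the mean of $\tau_A-l$. For $y\in A\setminus\{x\}$, let $r^A(x,y)$ be the probability of being at $y$ at time $\tau_A$. A set in place of $y$ denotes a sum.

Suppose that $A'=A\setminus\{u\}$ is nonempty, where $u\in A$, and put $\lambda=r^A(u,A')$. The Markov property gives, for $x\ne u$,

$$r^{A'}(u,y)=r^A(u,y)/\lambda,\qquad r^{A'}(x,y)=r^A(x,y)+r^A(x,u)r^{A'}(u,y), \tag{10a}$$

$$h^{A'}(u)=h^A(u)/\lambda,\qquad h^{A'}(x)=h^A(x)+r^A(x,u)h^{A'}(u). \tag{10b}$$

These formulas involve no subtraction. Hence, starting from $A=\Sigma$, each of these quantities either vanishes identically or is $\asymp$ a power of $\epsilon$. Since $\pi(x)=1/h^{\{x\}}(x)$, this justifies the definitions of $V$ and $\kappa$.

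We also use the identity (Ref. 10, Eq. (2.3))

$$\pi(x)\,r^{\{x,y\}}(x,y)\,[h^{\{y\}}(x)+h^{\{x\}}(y)]=1,\qquad x\ne y.$$

The commute time in brackets is symmetric and satisfies the triangle inequality. Therefore $H(x,y)=V(x)+\kappa(x,y)$ satisfies, for distinct states,

$$H(x,y)=H(y,x),\qquad H(x,y')\le\max\{H(x,y),H(y,y')\}. \tag{11}$$

For each realization of $\{P_k\}$, let $\mathsf P_{x,l}$ be the law of the Markov chain $\{\xi_v\}$ with these transition matrices and $\xi_l=x$. Denote by $r_l^A(x,y)$ and $h_l^A(x)$ the corresponding hitting probabilities and mean times. They are random variables, and $\|\cdot\|_p$ denotes the $L^p$ norm, $1\le p<\infty$. Constants $C$ may depend on $p$, $\alpha$, and the bounds in (7) and (8), but not on $\epsilon$ or on any time index.

**Lemma 4.1.** Fix $\epsilon$. Assume (7), and assume (6) with $r(i,j)$ in place of $\epsilon_k^{\alpha(i,j)}$. Then, for all nonempty $B\subset\Sigma$, all $x,l,p$, and all $F\subset B\setminus\{x\}$,

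$$\|h_l^B(x)\|_p\le Ch^B(x),\qquad\|r_l^B(x,F)\|_p\le Cr^B(x,F).$$

If $r^B(x,F)>0$, then also $\|1/r_l^B(x,F)\|_p\le C/r^B(x,F)$.

**Proof.** A *kernel* is a family of nonnegative random variables $J(l,m)$, $m\ge l$. Kernels are multiplied as matrices, and $Jf(l)=\sum_mJ(l,m)f(m)$. Say that $J$ has *order* $a>0$ if, for every $p$,

$$\sup_l\sum_m\|J(l,m)\|_p\le Ca,\qquad\sup_l\|1/J1(l)\|_p\le C/a.$$

The zero kernel has order $0$. If $J$ has order $a$ and $\sup_m\|f(m)\|_p\le Cb$ for every $p$, then Hölder's inequality gives $\sup_l\|Jf(l)\|_p\le Cab$.

If $J,J'$ have orders $a,b$, then $J+J'$ has order $a+b$. Moreover, $JJ'$ has order $ab$. The first bound for the product follows from Hölder's inequality. For the second, put $f=J'1$ and use the Cauchy–Schwarz inequality in the form

$$1/Jf\le J(1/f)/(J1)^2.$$

Starting with $A=\Sigma$, remove the states outside $B$ one at a time. At each stage, remove a state $u\in A\setminus B$ for which $\lambda=r^A(u,A\setminus\{u\})$ is largest. The successive values of $\lambda$ lie in $(0,1]$. They do not increase, because the probability of reaching $A\setminus\{x\}$ before returning to $x$ cannot increase as $A$ shrinks. Also, $r^A(x,u)\le\lambda$ for every other $x\in A\setminus B$. Induction with (10b) now shows that, after $n$ removals,

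$$h^A(x)\le2^n\quad(x\in A\setminus B),\qquad h^A(x)\le2^n/\lambda\quad(x\in\Sigma). \tag{12}$$

We prove, along this sequence of sets, that the kernel

$$J^A_{xy}(l,m)=\mathsf P_{x,l}\{\tau_A=m,\ \xi_m=y\}$$

has order $r^A(x,y)$ for all $x\in\Sigma$ and $y\in A\setminus\{x\}$, and that $\|h_l^A(x)\|_p\le Ch^A(x)$. For $A=\Sigma$, this follows from the hypotheses. Assume it for $A$, and put $A'=A\setminus\{u\}$ and

$$G(l,m)=\mathsf P_{u,l}\{\xi_m=u,\ \tau_{A'}>m\}.$$

**Claim 4.1.** The kernel $G$ has order $1/\lambda$.

Grant the claim for the moment. Decomposing paths at their visits to $u$ gives, for $x\ne u$,

$$J^{A'}_{uy}=GJ^A_{uy},\qquad J^{A'}_{xy}=J^A_{xy}+J^A_{xu}J^{A'}_{uy},$$

$$h^{A'}_\cdot(u)=Gh^A_\cdot(u),\qquad h^{A'}_\cdot(x)=h^A_\cdot(x)+J^A_{xu}h^{A'}_\cdot(u).$$

Comparison with (10) completes the induction, and the case $A=B$ is the lemma.

**Proof of Claim 4.1.** Put $\eta(v)=r_v^A(u,A')$. By the induction hypothesis, $\|\eta(v)\|_p\le C\lambda$ and $\|1/\eta(v)\|_p\le C/\lambda$. Fix $x,l$, and let $g(v)=\mathsf P_{x,l}\{\xi_v=u,\tau_{A'}>v\}$. The product $g(v)\eta(v)$ is the probability that $\tau_{A'}$ is finite and the last visit to $u$ before it occurs at time $v$. Thus

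$$\sum_{v\ge l}g(v)\eta(v)\le1. \tag{13}$$

The path up to $\tau_{A'}$ consists of a first passage to $A$, followed by passages from $u$ to $A$. Using (13), $g\le1$, and the Cauchy–Schwarz inequality, we get

$$\begin{aligned}n\,\mathsf P_{x,l}\{\tau_{A'}>l+n\}&\le h_l^A(x)+\sum_{v=l}^{l+n-1}g(v)h_v^A(u)\\&\le h_l^A(x)+\Big[\sum_{v=l}^{l+n-1}h_v^A(u)^2/\eta(v)\Big]^{1/2}.\end{aligned}$$

By (12), the last expression has $L^p$ norm at most $C/\lambda+C(n/\lambda)^{1/2}$. Let

$$\psi(l,n)=\max_x\mathsf P_{x,l}\{\tau_{A'}>l+n\}.$$

Since $\psi\le1$, it follows that $\|\psi(l,n)\|_p\le C(\lambda n)^{-1/2}$ for every $p$. The Markov property gives

$$\psi(l,4n)\le\prod_{i=0}^3\psi(l+in,n).$$

By Hölder's inequality and monotonicity in $n$,

$$\|\psi(l,n)\|_p\le C\min\{1,(\lambda n)^{-2}\}.$$

As $G(l,l+n)\le\psi(l,n)$, we obtain $\sum_m\|G(l,m)\|_p\le C/\lambda$. We also see that $\tau_{A'}$ is almost surely finite, so that $G\eta=1$. Hence $1\le G1\cdot G(\eta^2)$, and

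$$\|1/G1(l)\|_p\le\|G(\eta^2)(l)\|_p\le C\lambda.$$

This establishes the claim and the lemma. □

Let $\mathcal E$ be the finite set consisting of $0$ and the exponents of all nonzero $r^A(x,y)$. It contains every $\kappa(x,y)$. Choose $\gamma\in(0,1]$ no larger than any positive difference of elements of $\mathcal E$.

Fix $z\in\Sigma$ and $\delta\in\mathcal E$ with $\delta\le d(z)$. Let $\prec$ be a total order on $\Sigma$ along which $V$ is nondecreasing, and in which $z$ is first among the states with value $V(z)$. Our representative states form the set

$$B=\{b:\kappa(b,y)\ge\delta\text{ for all }y\prec b\}.$$

Note that $z\in B$, and that $B=\Sigma$ if $\delta=0$. For distinct $b,b'\in B$, draw an arrow $b\to b'$ if $r^B(b,b')\asymp\epsilon^\delta$. A subset of $B$ is *closed* if no arrow leaves it. A state is *recurrent* if its communicating class in this graph is closed.

**Lemma 4.2.** The following statements hold:

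(i) $r^B(b,b')=O(\epsilon^\delta)$ for distinct $b,b'\in B$;

(ii) $h^B(b)=O(1)$ for $b\in B$, and, if $\delta>0$, $h^B(x)=O(\epsilon^{\gamma-\delta})$ for all $x$;

(iii) $z$ is recurrent iff $\delta<d(z)$.

**Proof.** If $b'\prec b$ are in $B$, then $\kappa(b',b)\ge\kappa(b,b')\ge\delta$, by the symmetry of $H$. Since $r^B(b,b')\le r^{\{b,b'\}}(b,b')$ for any distinct $b,b'\in B$, (i) follows.

For each $y\notin B$, there is a $y'\prec y$ with $H(y,y')<V(y)+\delta$. By (11) and induction along $\prec$, there is then a state $b(y)\in B$ with

$$b(y)\prec y,\qquad H(y,b(y))<V(y)+\delta. \tag{14}$$

Thus $\kappa(y,b(y))\le\delta-\gamma$. From any initial state, the mean number of visits to $y$ before $\tau_B$ is therefore $O(\epsilon^{\gamma-\delta})$. This proves the second part of (ii).

Now start at $b\in B$. If $b\prec y$, the mean number of these visits is at most the mean number before returning to $b$, which is $\pi(y)/\pi(b)=O(1)$. If $y\prec b$, then $y$ is reached before $\tau_B$ with probability $O(\epsilon^\delta)$, so the mean number is $O(\epsilon^\gamma)$. This proves the first part of (ii).

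For (iii), observe the reference chain only at its visits to $B$. The restriction of $\pi$ is invariant for the observed chain. Hence, for $A\subset B$,

$$\sum_{b\in B\setminus A}\pi(b)r^B(b,A)=\sum_{a\in A}\pi(a)r^B(a,B\setminus A). \tag{15}$$

Taking $A$ to be a singleton and using (i), we see that $V$ does not increase along arrows. In particular, it is constant on communicating classes.

Suppose that $z$ is not recurrent. Take a simple path of arrows from $z$ to a closed class $A$, ending with its first entry $b\to a$. By (15),

$$\pi(b)\epsilon^\delta=O(\pi(a)\epsilon^{\delta+\gamma}),$$

so $V(a)<V(b)\le V(z)$. The observed chain takes the first arrow of the path with probability $\asymp\epsilon^\delta$. By (i), it leaves each intermediate state along the next arrow with probability bounded away from zero. Thus $\kappa(z,a)\le\delta$, and $d(z)\le\delta$.

Suppose that $z$ is recurrent, with class $A$. The mean number of passages of the observed chain from $A$ to $B\setminus A$ between successive visits to $z$ is

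$$\sum_{a\in A}[\pi(a)/\pi(z)]\,r^B(a,B\setminus A)=O(\epsilon^{\delta+\gamma}).$$

Hence $\kappa(z,b)>\delta$ for all $b\in B\setminus A$. If $d(z)\le\delta$, there is a $y$ with $V(y)<V(z)$ and $H(z,y)\le V(z)+\delta$. By (11) and (14), we may take $y\in B$, replacing it by $b(y)$ if necessary. Since $V(y)<V(z)$, we have $y\notin A$, a contradiction. □

For nonempty $A\subset B$, define $\theta=\theta(A)$ and the basin $D=D(A)$ by

$$\sum_{a\in A}r^B(a,B\setminus A)\asymp\epsilon^\theta,\qquad D=A\cup\{x\notin B:\lim_{\epsilon\to0}r^B(x,B\setminus A)=0\}.$$

If $A=B$, we put $\theta=\infty$, and $D=\Sigma$. Otherwise, $\theta\in\mathcal E$. We always have $\theta\ge\delta$, and $\theta\ge\delta+\gamma$ if $A$ is closed.

Put $A^*=A\cup D^c$, which contains $B$. A state of $D^c$ either lies in $B\setminus A$, or leads to a first entry of $B$ there with probability bounded away from zero. The strong Markov property gives $r^{A^*}(x,D^c)\le Cr^B(x,B\setminus A)$ for $x\in D$. Therefore

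$$r^{A^*}(x,D^c)\le\begin{cases}C\epsilon^\theta,&\text{if }x\in A,\\ C\epsilon^\gamma,&\text{if }x\in D\setminus A.\end{cases} \tag{16}$$

We now return to decreasing $\epsilon_k$, and assume (6) and (7). Fix times $s<t$ and any random probability vector $\nu_s$. Given the realization, let $\{\xi_v\}$ have law $\nu_s$ at time $s$ and transition matrices $P_v$. Let $\nu_v$ be its conditional law at time $v$. Put

$$L=\sum_{v=s}^{t-1}\epsilon_v^\delta,\qquad\bar\nu(F)=L^{-1}\sum_{v=s}^{t-1}\epsilon_v^\delta E\nu_v(F).$$

In the next lemma, probabilities are averaged over the realization.

**Lemma 4.3.** Let $A\subset B$ be nonempty, with $D,\theta$ as above, and let $F\subset B$.

(i) The probability that the chain starts in $D$ or visits $A$, and afterward leaves $D$ by time $t$, is at most
$$C\Big[\epsilon_s^\gamma+\sum_{v=s}^{t-1}\epsilon_v^\theta\Big].$$

(ii) If $b\in B\setminus A$ has an arrow into $A$, then
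$$\bar\nu(b)^2\le C\,[L^{-1}+\epsilon_s^{\theta-\delta}\bar\nu(A)^{1/2}].$$

(iii) The probability that the chain avoids $B\setminus F$ throughout $[s,t]$ is at most
$$C\,[L^{-1}+\bar\nu(F)^{1/2}].$$

**Proof.** Divide $[s,t]$ into epochs, starting a new epoch as soon as $\epsilon_v$ falls below half its value at the start of the current one. For $c=\gamma$ or $c=\gamma/2$, the sum of the $c$th powers of these starting values is at most $C\epsilon_s^c$.

Consider an epoch $[s',t']$, and put $\epsilon=\epsilon_{s'}$. While treating it, replace $P_v$ by the reference matrix $r$ for $v\ge t'$. This does not alter the chain up to time $t'$. Lemma 4.1 applies from time $s'$ on, with $CR_v$ in place of $R_v$. For $s'\le v<t'$, the quantities $r_v$ and $h_v$ below refer to this modified sequence.

Attach a marker to the chain. At time $s'$, it is on iff $\xi_{s'}\in D$. Subsequently, it is turned on at visits to $A$ and off at visits to $D^c$. Let $n^+$ and $n^-$ count its changes to on and to off during the epoch. The marker can be on only in $D$, so

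$$n^+\le n^-+1_D(\xi_{t'})-1_D(\xi_{s'}). \tag{17}$$

Each change to off ends a passage to $A^*$ which began either in $D\setminus A$ at time $s'$, or in $A$ during the epoch. By Lemma 4.1, (16), and the Cauchy–Schwarz inequality,

$$\begin{aligned}En^-&\le C\epsilon^\gamma+\sum_{v=s'}^{t'-1}\sum_{a\in A}E\{\nu_v(a)r_v^{A^*}(a,D^c)\}\\&\le C\epsilon^\gamma+C\sum_{v=s'}^{t'-1}\epsilon_v^\theta[E\nu_v(A)]^{1/2}.\end{aligned} \tag{18}$$

The event in (i) forces a change to off in some epoch. Summing (18) proves (i).

For (ii), consider the passages between consecutive visits to $B$ which start at $b$ during $[s',t')$ and end in $A$. Their mean number is $\sum_vE\{\nu_v(b)r_v^B(b,A)\}$. Each one completed by time $t'$ turns the marker on, and at most one is unfinished. If $\delta=0$, none is unfinished.

If $\delta>0$, put $\ell=\lceil\epsilon^{\gamma/2-\delta}\rceil$. An unfinished passage either begins in the last $\ell$ steps of the epoch, or begins earlier and keeps the chain outside $B$ throughout $[t'-\ell,t']$. By Lemmas 4.1 and 4.2 and Markov's inequality, the probability of these events is at most

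$$C\ell\epsilon^\delta+C\epsilon^{\gamma-\delta}/\ell\le C\epsilon^{\gamma/2}.$$

Furthermore,

$$[E\nu_v(b)]^2\le E\{\nu_v(b)r_v^B(b,A)\}\,E\{1/r_v^B(b,A)\},$$

and the last factor is at most $C\epsilon^{-\delta}$. Consequently,

$$\sum_{v=s'}^{t'-1}\epsilon_v^\delta[E\nu_v(b)]^2\le CEn^++C\epsilon^{\gamma/2}.$$

Insert (17) and (18), and sum over the epochs. The indicators telescope, and Jensen's inequality gives

$$L\bar\nu(b)^2\le C+CL\epsilon_s^{\theta-\delta}\bar\nu(A)^{1/2}.$$

This is (ii).

Let $\rho$ be the probability in (iii). On the event in question, each epoch is covered by an initial passage to $B$ and by passages to $B$ which start in $F$. The initial passage is absent if $\delta=0$. Lemmas 4.1 and 4.2 give

$$\begin{aligned}(t'-s')\rho&\le C\epsilon^{\gamma-\delta}+\sum_{v=s'}^{t'-1}\sum_{b\in F}E\{\nu_v(b)h_v^B(b)\}\\&\le C\epsilon^{\gamma-\delta}+C\sum_{v=s'}^{t'-1}[E\nu_v(F)]^{1/2}.\end{aligned}$$

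Multiply by $\epsilon^\delta$, sum over the epochs, and apply Jensen's inequality. This gives $L\rho\le C+CL\bar\nu(F)^{1/2}$. □

**Proof of Theorem 3.1.** Let $\bar\alpha$ be the largest finite value of $\alpha$, and take

$$M=N\bar\alpha+\max\mathcal E+1.$$

In both directions, we shall choose $\delta\in\mathcal E$ with $\delta\le d(z)$ and $\sum_k\epsilon_k^\delta=\infty$. We can then find $s=s(t)$ such that, as $t\to\infty$,

$$s\to\infty,\qquad L\to\infty,\qquad L\epsilon_s^\gamma\to0. \tag{19}$$

Indeed, for fixed $n$, the largest $s$ with $L\ge n$ tends to infinity with $t$ and satisfies $L\le n+1$. It suffices to let $n$ increase slowly enough.

Take $\nu_s=\mu_s$. Stochastic matrices do not increase the $\ell^1$ distance, so (8) gives

$$\max_{s\le v\le t}E\sum_j|\mu_v(j)-\nu_v(j)|\le CL\epsilon_s^{M-\delta}\to0. \tag{20}$$

Lemma 4.3(ii), applied to a singleton, shows that

$$\bar\nu(b')\to0\ \text{ implies }\ \bar\nu(b)\to0,\qquad\text{for every arrow }b\to b'. \tag{21}$$

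Suppose first that $\sum_k\epsilon_k^{d(z)}=\infty$. Take $\delta=d(z)$, and let $A$ be the set of recurrent states. It is closed, and every state of $B$ has a path into it. By Lemma 4.2(iii), $z\in B\setminus A$, so $z\notin D$.

Since $\theta\ge\delta+\gamma$, Lemma 4.3(ii) gives $\bar\nu(b)\to0$ for every $b\in B\setminus A$ with an arrow into $A$. By (21), $\bar\nu(B\setminus A)\to0$. Lemma 4.3(iii) now shows that the chain visits $A$ during $[s,t]$ with probability tending to one. By Lemma 4.3(i) and (19), $E\nu_t(D)\to1$. Hence $E\mu_t(z)\to0$, by (20).

Suppose next that $\sum_k\epsilon_k^{d(z)}<\infty$. Let $\delta$ be the largest element of $\mathcal E$ with $\sum_k\epsilon_k^\delta=\infty$. Then $\delta<d(z)$, so $z$ is recurrent. Let $A$ be its class. Since $\theta>\delta$, we have $\sum_k\epsilon_k^\theta<\infty$.

**Claim 4.2.** $\liminf_kE\mu_k(D)>0$.

Grant the claim. By Lemma 4.3(i), the probability of remaining in $D$ throughout $[s,t]$ has a positive lower limit. On this event, the chain avoids $B\setminus A$. Hence Lemma 4.3(iii) gives $\liminf_t\bar\nu(A)>0$. If $E\mu_k(z)\to0$, then $\bar\nu(z)\to0$ by (20). Every state of $A$ has a path to $z$, so (21) would give $\bar\nu(A)\to0$. This contradiction proves the theorem.

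**Proof of Claim 4.2.** We may assume that $A\ne B$, so that $\theta\in\mathcal E$. Let $\rho_l$ be the $\mathsf P_{z,l}$-probability of ever leaving $D$. By Lemma 4.3(i), $E\rho_l\to0$. By (7), there is thus a $K$ such that, for all large $k$, the event

$$\Omega_k=\{R_l\le K\text{ and }\rho_l\le1/2,\text{ for }k\le l<k+N\}$$

has probability at least $1/2$. Choose $x_0$ with $E\{\mu_k(x_0);\Omega_k\}\ge1/(2N)$. Choose a path $x_0,\dots,x_n=z$, $n<N$, along which $\alpha$ is finite. By (6) and (8), the numbers $m_i=E\{\mu_{k+i}(x_i);\Omega_k\}$ satisfy

$$m_{i+1}\ge K^{-1}\epsilon_{k+i}^{\bar\alpha}m_i-C\epsilon_{k+i}^M.$$

Since $M>N\bar\alpha$ and $\epsilon_k\downarrow0$, induction gives, for large $k$,

$$m_i\ge(2N)^{-1}(2K)^{-i}\epsilon_{k+i}^{i\bar\alpha},\qquad0\le i\le n.$$

Put $l=k+n$. Using (8) again, we find for every $t\ge l$ that

$$E\mu_t(D)\ge\frac{m_n}2-C\sum_{v\ge l}\epsilon_v^M\ge c\,\epsilon_l^{N\bar\alpha}-C\epsilon_l^{M-\theta}\sum_{v\ge1}\epsilon_v^\theta,$$

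where $c>0$ does not depend on $k$. As $M-\theta\ge N\bar\alpha+1$, the right side is positive for large $k$. It does not depend on $t$, and the claim follows. □

## 5. Necessity of the Conditions on the Errors

Suppose that the law of a scalar error is prescribed as a function of the temperature. Thus we are given laws $\{F_T\}_{T>0}$, and $W_k$ is to have law $F_{T_k}$. We write $P_T,E_T$ for probabilities and expectations when $W$ has law $F_T$. The family is said to satisfy (A), (B), or (C) if that condition holds with the upper limit taken as $T\to0$. Theorem 3.2 then applies to the corresponding class for every schedule.

For the converse, we assume that

$$P_T\{W\le-x\}\ge P_T\{W\ge x\},\qquad x\ge0,\quad T>0. \tag{22}$$

This covers all symmetric laws, as well as negative deterministic errors.

**Theorem 5.1.** Let $\{F_T\}$ satisfy (22). Suppose that it violates (A), (B), or (C). Then there exist $\Sigma$, $U$, a symmetric irreducible $Q$, a schedule $T_k\downarrow0$, and scalar errors with laws $F_{T_k}$, such that exactly one of $\{X_k\}$ and $\{Y_k\}$ converges. The errors can be taken independent, exogenous, or nonanticipating, respectively.

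**Proof.** By (22), $P_T\{W\le0\}\ge1/2$. More generally, for nonnegative nondecreasing $f$,

$$E_T\{f(|W|);W\le0\}\ge\tfrac12E_Tf(|W|). \tag{23}$$

Let $\Sigma$ be the path $0,1,\dots,m,*$. Under $Q$, each neighbor is proposed with probability $1/2$, and each endpoint proposes itself with probability $1/2$. For $\Delta,\Gamma>0$, put

$$U(i)=i\Delta\quad(0\le i\le m),\qquad U(*)=m\Delta-\Gamma.$$

If $\Gamma>m\Delta$, then $S=\{*\}$ and Hajek's constant in (2) is $m\Delta$. If $\Gamma<m\Delta$, then $S=\{0\}$ and the constant is $\Gamma$. Define

$$\phi_T(x)=E_T\exp\{-(x+W)^+/T\},\qquad b(T)=\phi_T(\Gamma).$$

Then

$$b(T)\le P_T\{W\le-1\}+e^{-(\Gamma-1)/T}. \tag{24}$$

Divide time into blocks of $m+1$ steps, with constant temperature in each block. We shall construct the errors, and a function $a(T)\in(0,1]$, so that two estimates hold in a block at temperature $T$, with constants $c\in(0,1]$ and $C$:

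(I) given that the block starts outside $*$, it ends at $*$ with probability at least $ca(T)$;

(II) given that it starts at $*$, the process leaves $*$ during the block with probability at most $Cb(T)$.

**Claim 5.1.** Given (I) and (II), the required schedule exists if one of the following holds along a sequence $T\to0$:

(a) $\Gamma>m\Delta$, $\ b(T)=o(a(T))$, and $a(T)e^{m\Delta/T}\to\infty$;

(b) $\Gamma<m\Delta$ and $b(T)=O(a(T))$.

We first use the claim in the three cases.

*Failure of (A).* Take $m=1$ and independent errors. Then (I) and (II) hold with $a(T)=\phi_T(\Delta)$. By (23), there is an $M$ such that $e^{M/T}\phi_T(M)\to\infty$ along a sequence. Along a subsequence, either $\phi_T(M+1)=o(\phi_T(M))$ or $\phi_T(M)=O(\phi_T(M+1))$. In the first case, (a) holds with $(\Delta,\Gamma)=(M,M+1)$. In the second, (b) holds with $(\Delta,\Gamma)=(M+1,M)$.

*Failure of (B).* Draw one error for each block, independently of everything else, and use it throughout the block. Take $\Delta=1$ and

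$$a(T)=E_T\{\exp[-m(1+W)^+/T];W\le0\}.$$

Proposing moves straight toward $*$, and then proposing $*$ itself, gives (I) with $c=2^{-m-1}$. A union bound gives (II).

Suppose that $P_T\{W\le-1\}\ge e^{-c_0/T}$ along a sequence, for some $c_0>0$. Take $\Gamma=1+c_0$ and $m>\Gamma$. By (24),

$$b(T)\le2P_T\{W\le-1\}\le2a(T),$$

so (b) holds.

Otherwise, $P_T\{W\le-1\}=o(e^{-c_0/T})$ for every $c_0$. Let (B) fail at $p$, and take $m\ge p$ and $\Gamma=m+2$. Then $b(T)=o(e^{-m/T})$ by (24), while (23) gives

$$a(T)e^{m/T}\ge\tfrac12E_T\exp\{m(|W|\wedge1)/T\}.$$

The right side tends to infinity along a sequence, so (a) holds.

*Failure of (C).* Exogenous errors are nonanticipating, so we may assume (B). Then $P_T\{|W|\ge1\}=o(e^{-c_0/T})$ for every $c_0$. By (22) and the failure of (C), there are $M>0$, a sequence $T\to0$, and numbers $K=K(T)\to\infty$ such that

$$P_T\{W\le-KT\}\ge e^{-M/T}.$$

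Decreasing $K$ if necessary, assume that $K\le1/T$. Take $m=2$, $\Delta=M+1$, and $\Gamma=2\Delta+2$. We use only sufficiently small temperatures from the sequence.

In each block, draw the first and third errors afresh from $F_T$. Let $\Lambda$ be the event that the block starts at $0$, its first error lies in $[-1,0]$, and its first step leads to $1$. The unconditional probability $g$ of $\Lambda$ is at most $e^{-M/T}\le1/4$. Let $F'$ be $F_T$ conditioned on $W\le-KT$. On $\Lambda$, draw the second error from $F'$. Off $\Lambda$, draw it from

$$F''=(F_T-gF')/(1-g).$$

This is a probability law because $g\le P_T\{W\le-KT\}$. The second error thus has marginal law $F_T$. Also, $F''\le2F_T$, which gives (II), and $F''$ assigns mass at least $1/4$ to $(-\infty,0]$.

Given a start at $0$, the event $\Lambda$ has probability at least $e^{-\Delta/T}/8$. The next step then leads to $2$ with probability at least $e^{K-\Delta/T}/2$, and the last leads to $*$ with probability at least $1/4$. Given a start at $1$ or $2$, the block ends at $*$ with probability at least $e^{-\Delta/T}/64$. Since $K\le\Delta/T$, (I) holds with

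$$c=1/64,\qquad a(T)=e^{K-2\Delta/T}.$$

By (24), $b(T)=o(e^{-2\Delta/T})$. Hence (a) holds.

**Proof of Claim 5.1.** Let $x_n$ be the probability that the $n$th block starts at $*$. Let $a_n,b_n$ be the values of $a,b$ in that block. By (I) and (II),

$$x_{n+1}\ge x_n(1-Cb_n)+(1-x_n)ca_n. \tag{25}$$

In case (a), select temperatures $T^{(j)}\downarrow0$ from the sequence so that

$$\exp(-m\Delta/T^{(j)})\le2^{-j}a(T^{(j)}).$$

Use $T^{(j)}$ for $\lceil1/a(T^{(j)})\rceil$ blocks. The series in (2) is finite, so $\{X_k\}$ does not converge. On the other hand, $\sum_na_n=\infty$ and $b_n=o(a_n)$, while (25) gives

$$1-x_{n+1}\le(1-ca_n)(1-x_n)+Cb_n.$$

Hence $x_n\to1$. Since $b_n\to0$, (II) extends this limit to the times within the blocks. Thus $\{Y_k\}$ converges.

In case (b), take a decreasing subsequence of temperatures. Use each of them for so many blocks that both $\sum_na_n$ and the series in (2) diverge. Then $\{X_k\}$ converges. If $\{Y_k\}$ converged, we would have $x_n\to0$. By (25), it would follow that $x_{n+1}\ge x_n+ca_n/2$ for large $n$, which is impossible. This completes the proof of the claim and of the theorem. □

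**Remark 5.1.** Evaluating (A)–(C) for three standard families gives the following necessary and sufficient conditions, in the sense of Theorems 3.2 and 5.1. The scale $\sigma=\sigma(T)$ is positive, and limits are taken as $T\to0$.

| Error law | Independent | Exogenous | Nonanticipating |
|---|---|---|---|
| Centered Gaussian, variance $\sigma^2$ | $\sigma=O(T)$ | $\sigma=O(T)$ | $\sigma=O(T^{3/2})$ |
| Centered Laplace, scale $\sigma$ | $\limsup\sigma/T<1$ | $\sigma=o(T)$ | $\sigma=O(T^2)$ |
| Constant $-\sigma$ | $\sigma=O(T)$ | $\sigma=O(T)$ | $\sigma=O(T)$ |

The entries for (A) and (B) follow from the moment generating functions and Fatou's lemma. Those for (C) follow from the tail probabilities at $KT$.

## 6. Conclusions

We have shown that the exact convergence criterion for the annealing algorithm survives arbitrary dependence among exogenous measurement errors, provided that their marginal laws satisfy (B). For centered Gaussian errors, such dependence does not change the admissible size $O(T_k)$. For Laplace errors, it does. If the errors may react to the algorithm, their large values can be reserved for rarely visited states, and the Gaussian threshold falls to $O(T_k^{3/2})$.

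The necessity statements concern the worst case over problems and schedules, and they assume (22). A particular problem, cooled more slowly than (2) requires, may tolerate larger errors. We have not studied rates of convergence or the distribution of the process within $S$. It would also be of interest to determine how many moments in (7) are needed for a given number of states.
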